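\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}

\newcommand{\CC}{\mathbf C}
\newcommand{\RR}{\mathbf R}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\ZZ}{\mathbf Z}
\newcommand{\Qb}{\overline{\mathbf Q}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Closed forms for the density of a sum of independent beta random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a positively weighted sum of independent beta random variables has a density in closed form, by which we mean a piecewise Liouvillian density.
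The answer depends only on the parameters modulo one, and not on the weights.
There is no closed form if four or more of the summands have no integer parameter.
For the unweighted sum of $n\ge3$ independent $\mathrm{Beta}(a,b)$ variables, the density is piecewise algebraic exactly when $a$ and $b$ are integers, or when $n=3$ and $a=b=1/6$. We compute this exceptional density.
For the unweighted sum with $a,b\notin\ZZ$ we also find the least order of a holonomic differential equation for the density.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
beta distribution, convolution, holonomic function, Liouvillian function, monodromy

\section{Introduction}

Sums of independent beta variables arise when independent proportions are averaged.
If all parameters are integers, the density of the sum is a piecewise polynomial.
Otherwise it is usually approximated or expanded in a multiple series.
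It is natural to ask whether a finite formula has been overlooked.

Marumo, Oaku and Takemura \cite{MOT} derived a differential equation of order $n$ for the density $f_n(a,b;x)$ of the sum of $n$ independent $\mathrm{Beta}(a,b)$ variables, and solved it in the uniform case $a=b=1$.
We ask for which other parameters the density can be found by quadratures, and whether the order $n$ is the least possible.
We answer the first question for arbitrary positive weights and unequal parameters, and the second for $a,b\notin\ZZ$.

The closest earlier results concern algebraic hypergeometric functions.
If $X_j\sim\mathrm{Beta}(a_j,b_j)$ and $\lambda=\sum a_j$, then for small $x>0$ the density of $\sum w_jX_j$ is proportional to
\[
x^{\lambda-1}F_B(a_1,\dots,a_n,1-b_1,\dots,1-b_n;\lambda;x/w_1,\dots,x/w_n),
\]
where $F_B$ is Lauricella's series.
Schwarz's list of algebraic Gauss functions was extended to solvability by quadratures by Kimura \cite{Kimura}.
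It was extended to several variables by Cohen and Wolfart \cite{CW}, Kato \cite{Kato} and others, and Bod \cite{Bod} found all non-resonant algebraic Lauricella functions.
These lists do not settle our question.
Our parameters are resonant and may be irrational, and we allow quadratures.
Moreover the series is restricted to one prescribed line, on which the monodromy group may be smaller.
For three summands the density is an integral attached to six lines in a plane.
Matsumoto, Sasaki, Takayama and Yoshida \cite{MSTY} showed that for six lines in general position, with all parameters congruent to $1/6$, the monodromy group is finite.
Our exceptional case is a degeneration of theirs.
The main new point is that special weights produce no further closed forms.

In Section \ref{sec:main} we prove a criterion for a closed form.
In Section \ref{sec:appl} we apply it to $f_n(a,b;x)$, determine the least order, and compute $f_3(1/6,1/6;x)$.
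Section \ref{sec:disc} lists some remaining questions.

\section{Main results}\label{sec:main}

Let $X_j\sim\mathrm{Beta}(a_j,b_j)$, $j=1,\dots,n$, be independent, let $w_j>0$, and let $f$ be the density of $\sum w_jX_j$.
For $I\subset\{1,\dots,n\}$ put $w_I=\sum_{j\in I}w_j$, and let $\Sigma$ be the set of these numbers.
The restrictions of $f$ to the open intervals between consecutive points of $\Sigma$ are analytic. We call them the \emph{pieces} of $f$.

A function is \emph{Liouvillian} if it lies in a field obtained from $\CC(x)$ by successively adjoining finitely many algebraic functions, integrals and exponentials of integrals.
This class contains the elementary functions, the incomplete beta functions and the polylogarithms.
We say that $f$ has a \emph{closed form} if all its pieces are Liouvillian.
We call $X_j$, or the pair $(a_j,b_j)$, \emph{proper} if neither $a_j$ nor $b_j$ is an integer.

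Write $\{a\}$ for the fractional part of $a$, and $\|a\|$ for its distance to $\ZZ$.
Congruences are modulo one.

\begin{definition}
For a proper pair of real numbers define the interval
\[
\Theta(a,b)=\big[\max(0,\{a\}+\{b\}-1),\ \min(1,\{a\}+\{b\})\big].
\]
For $p=(a_1,b_1,\dots,a_m,b_m,\gamma)\in(\RR/\ZZ)^{2m+1}$ with all pairs proper, put
\[
\Theta(p)=\{\gamma\}+\Theta(a_1,b_1)+\dots+\Theta(a_m,b_m).
\]
We call $p$ \emph{admissible} if, for every automorphism $\sigma$ of the abstract group $\RR/\ZZ$, the interior of $\Theta(\sigma p)$ contains no integer.
\end{definition}

If $p$ is rational with common denominator $N$, then the points $\sigma p$ are the multiples $kp$ with $\gcd(k,N)=1$, and admissibility is a finite check.

\begin{theorem}\label{thm:crit}
Suppose that $X_1,\dots,X_m$ are proper and $X_{m+1},\dots,X_n$ are not.
Then $f$ has a closed form if and only if
\[
p_J=\Big(a_1,b_1,\dots,a_m,b_m,\ \sum_{j\in J}(a_j+b_j)\Big)
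\]
is admissible for every $J\subset\{m+1,\dots,n\}$.
In particular, the existence of a closed form does not depend on the weights.
\end{theorem}

\begin{theorem}\label{thm:four}
Let $m$ be the number of proper summands.
If $m=0$, then $f$ has a closed form. If $m\ge4$, it has none.
If $m=3$, it has one if and only if the six parameters of the proper summands are all congruent to $1/6$ or all congruent to $5/6$, and all remaining parameters are integers.
\end{theorem}

\begin{example}
For the arcsine law we have $\Theta(1/2,1/2)=[0,1]$.
Every interval $\Theta(a,b)$ has positive length.
Hence a sum containing an arcsine variable and another proper summand never has a closed form.
\end{example}

We use the following known facts.
A group is \emph{virtually solvable} if it has a solvable subgroup of finite index.

\begin{itemize}
\item[(F1)] The differential Galois group of a regular singular equation is the Zariski closure of its monodromy group, both locally and globally.
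The branches of a solution $g$ of a Fuchsian equation span the solution space of the minimal operator of $g$ over $\CC(x)$.
The function $g$ is Liouvillian (resp.\ algebraic) if and only if the monodromy group on this span is virtually solvable (resp.\ finite).
See Chapters 1, 3 and 5 of \cite{PS}.
\item[(F2)] For each $r$ there is $\nu$ such that a subgroup of $GL_r(\CC)$ is virtually solvable if and only if its $\nu$-th powers generate a solvable group of derived length at most $r$.
This combines theorems of Jordan, Mal'cev, Platonov and Burnside \cite{Weh}.
Also, a linear group is virtually solvable if and only if its image on each composition factor is.
\item[(F3)] Let $\Exp(p)=(e^{2\pi ip_1},\dots,e^{2\pi ip_d})$.
If $Y\subset\CC^d$ is an irreducible algebraic variety, the Zariski closure of $\Exp(Y)$ in $(\CC^*)^d$ is a coset of a subtorus (Ax \cite{Ax}).
If $z$ and $e^{2\pi iz}$ are both algebraic, then $z\in\QQ$ (Gelfond--Schneider).
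\item[(F4)] Consider a line bundle with a connection without poles on a smooth projective curve, all defined over $\Qb$.
If its monodromy character takes algebraic values, then this character has finite order (Simpson \cite{Sim90,Sim93}).
\end{itemize}

\subsection{Monodromy of the convolution}

Let $V=(\CC^2)^{\otimes n}$.
Let $\bm e_I$ be the basis vector whose $j$-th factor is $(0,1)^\top$ for $j\in I$ and $(1,0)^\top$ otherwise.
Introduce a further parameter $\gamma$, and put $\alpha_j=e^{2\pi ia_j}$, $\beta_j=e^{2\pi ib_j}$, $\xi=e^{2\pi i\gamma}$.
The matrices
\[
A_j=\begin{pmatrix}1&0\\1-\beta_j&1\end{pmatrix},\quad
B_j=\begin{pmatrix}\alpha_j&\alpha_j-1\\0&\beta_j\end{pmatrix},\quad
Q_j=\begin{pmatrix}a_j&b_j\\a_j&b_j\end{pmatrix}
\]
and $D_j=\diag(0,w_j)$ act on the $j$-th factor of $V$.
Put $A=\prod A_j$, $B=\prod B_j$, $Q=\sum Q_j$ and $D=\sum D_j$.
Note that $A_j^{-1}B_j$ fixes $(1,-1)^\top$ and has eigenvalues $1$ and $\alpha_j\beta_j$.

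We call the eigenvalue $w_I$ of $D$ on $\bm e_I$ its \emph{level}.
Let $P_s$ be the projection onto level $s$, and put $P_{<x}=\sum_{s<x}P_s$, $P_{>x}=\sum_{s>x}P_s$.
Let $\Gamma$ be the group generated by
\begin{equation}\label{eq:T}
T_s=1-P_s(A-\xi B),\qquad s\in\Sigma.
\end{equation}
The entries of $T_s^{\pm1}$ are Laurent polynomials over $\ZZ$ in $\alpha_j,\beta_j,\xi$.
We compare $\Gamma$ with the monodromy group of the Fuchsian system
\begin{equation}\label{eq:sys}
\big((z-D)\bm y\big)'=(Q+\gamma)\bm y.
\end{equation}
Formulas of the type \eqref{eq:T} go back to Balser, Jurkat and Lutz \cite{BJL}.
We give a direct derivation that allows subset sums to coincide.

Let $h_j(z)=z^{a_j-1}(z-w_j)^{b_j-1}$, with principal branches.
Given $I$, put $t_j=w_j$ for $j\in I$ and $t_j=0$ otherwise. For $\im z>0$ define
\begin{equation}\label{eq:G}
G_I(z)=(z-w_I)^{n-1}\int\prod_{j=1}^n h_j\big(t_j+\tau_j(z-w_I)\big)\,d\tau_1\cdots d\tau_{n-1},
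\end{equation}
where the integral is over $\tau_j\ge0$, $\sum\tau_j=1$.
This is the convolution of the $h_j$ along parallel rays starting at the points $t_j$.
Near $w_I$ it equals $(z-w_I)^{\lambda_I-1}$ times a non-vanishing holomorphic function, where $\lambda_I=\sum_{j\notin I}a_j+\sum_{j\in I}b_j$.
In particular $G_I\neq0$.
Let $\bm G$ be the row vector $(G_I)$, and let $\bm c=((1,-1)^\top)^{\otimes n}$.

\begin{lemma}\label{lem:mon}
Let $a_j,b_j>0$ and $\gamma=0$.
Each $G_I$ is a linear combination of the components of a solution of \eqref{eq:sys}.
Continuation counterclockwise around $s$ takes $\bm G\bm v$ to $\bm GT_s\bm v$.
There is a constant $\kappa\ne0$ such that
\begin{equation}\label{eq:f}
f(x)=\kappa\,\bm G(x+i0)P_{<x}\bm c,\qquad x\in\RR\setminus\Sigma.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bm y_j=h_j(z)\,(z-w_j,\ z)^\top$.
Then $((z-D_j)\bm y_j)'=Q_j\bm y_j$, and $(z-D_j)\bm y_j$ vanishes at $0$ and at $w_j$.
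Define $\bm y_I$ by \eqref{eq:G}, with $\bigotimes\bm y_j$ in place of $\prod h_j$.
The $n$ arguments in \eqref{eq:G} add up to $z$.
So $(z-D)\bm y_I$ is a sum of $n$ convolutions, the $j$-th of which has $(z-D_j)\bm y_j$ as a factor.
We may put the derivative on this factor, with no boundary term. Hence $\bm y_I$ solves \eqref{eq:sys}.
Since $w_jh_j$ is the difference of the components of $\bm y_j$, the first claim follows.

For $\im z<0$, define $G_I^-$ as $\prod_{j\notin I}\beta_j$ times the right-hand side of \eqref{eq:G}.
By \eqref{eq:sys}, both $\bm G$ and $\bm G^-$ continue analytically across $\RR\setminus\Sigma$.
Omitting the index $j$, let $r_0^\pm,r_1^\pm,l_0^\pm,l_1^\pm$ be $h(x\pm i0)$ times the indicator functions of $x>0$, $x>w$, $x<0$, $x<w$, respectively.
The ratio $h(x+i0)/h(x-i0)$ equals $\alpha\beta$, $\beta$, $1$ on the three intervals cut out by $0$ and $w$. Therefore
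\[
(r_0^+,r_1^+)=(\beta r_0^-,r_1^-)A_j,\qquad (l_0^+,l_1^+)=(\beta l_0^-,l_1^-)B_j.
\]
As the rays in \eqref{eq:G} become horizontal, the factors converge locally in $L^1$.
Thus $G_I(x+i0)$ is a convolution of functions $r^+$ if $x>w_I$, and $(-1)^{n-1}$ times a convolution of functions $l^+$ if $x<w_I$.
The same holds from below. Consequently
\[
\bm G(x+i0)=\bm G^-(x-i0)\,C_x,\qquad C_x=P_{<x}A+P_{>x}B.
\]
The matrix $C_x$ is block diagonal and invertible.
We have $C_{s+0}-C_{s-0}=P_s(A-B)$ and $C_{s+0}P_s=P_s$.
So the monodromy around $s$ is $C_{s+0}^{-1}C_{s-0}=T_s$.
Finally, the density of $w_jX_j$ is proportional to $r_0^+-r_1^+$, which gives \eqref{eq:f}.
\end{proof}

\begin{lemma}\label{lem:complex}
For all complex $a_j,b_j,\gamma$, the monodromy representation of \eqref{eq:sys} has the same composition factors as the representation \eqref{eq:T}.
\end{lemma}

\begin{proof}
First let the parameters be positive and, together with $1$, linearly independent over $\QQ$.
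Include in the convolution $\bm y_I$ one more factor $z^{\gamma-1}$, on a ray starting at $0$.
In the preceding proof this replaces $Q$ by $Q+\gamma$ and $B$ by $\xi B$.
The kernel of $\bm v\mapsto\sum v_I\bm y_I$ is stable under $\Gamma$.
It meets each $P_sV$ trivially, because the exponents $\gamma+\lambda_I$ are distinct modulo one.
Hence it lies in $\Ker(A-\xi B)=0$, and the two representations are isomorphic.
The trace of any loop in either representation is an entire function of the parameters.
So the characters agree for all parameters.
\end{proof}

We call a $\Gamma$-submodule of $V$ \emph{graded} if it is stable under all $P_s$.
Since $T_s-1$ maps into $P_sV$, a submodule generated by vectors each lying in one level is graded.
Put
\begin{gather*}
\Lambda_j=\diag(\alpha_j,\beta_j),\qquad E_j=A_j-1,\qquad F_j=\Lambda_j^{-1}B_j-1,\\
\rho_j=(1-\alpha_j^{-1})(1-\beta_j).
\end{gather*}
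Divide the indices into \emph{classes} according to the value of $(w_j,\beta_j/\alpha_j,\rho_j)$.

\begin{lemma}\label{lem:graded}
For each class $\mathcal C$, every graded submodule is stable under $E_{\mathcal C}=\sum_{j\in\mathcal C}E_j$ and $F_{\mathcal C}=\sum_{j\in\mathcal C}F_j$.
\end{lemma}

\begin{proof}
Let $\Lambda=\prod\Lambda_j$.
The algebra of operators preserving the submodule contains $D$ and $A-\xi B$.
It also contains the parts of $A-\xi B$ that raise, preserve and lower the level. These are $A-1$, $1-\xi\Lambda$ and $\xi(\Lambda-B)$.
Hence it contains $\log A=\sum E_j$, $\log(\Lambda^{-1}B)=\sum F_j$, and $\Delta=\sum[F_j,E_j]$.
Now $[F_j,E_j]=\rho_j\diag(1,-1)$, so
\[
[D,E_j]=w_jE_j,\qquad \Lambda E_j\Lambda^{-1}=(\beta_j/\alpha_j)E_j,\qquad [\Delta,E_j]=-2\rho_jE_j.
\]
Thus the $E_{\mathcal C}$ are the joint eigencomponents of $\sum E_j$ under three commuting operators on the algebra.
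The same argument applies to $\sum F_j$.
\end{proof}

\subsection{Solvability of the monodromy group}

In this subsection there are $m$ tensor factors, and $p=(a_1,b_1,\dots,a_m,b_m,\gamma)$.
The matrices $T_s$ depend on the weights only through the pattern of equalities among the $w_I$.
Every such pattern is realized by positive rational weights, so we assume $w_j\in\QQ$.

Let $W$ be the submodule generated by $\bm e_\emptyset$, and let $H$ be the normal closure of $T_0$ in $\Gamma$.
The image of $T_0-1$ lies in $\CC\bm e_\emptyset$. Hence
\begin{equation}\label{eq:H}
\text{$H$ acts trivially on $V/W$ and on every submodule $W_1\subsetneq W$.}
\end{equation}

The next lemma reduces the problem to rational parameters.
Its method is that of Simpson \cite{Sim93} and of Budur and Wang \cite{BW}.

\begin{lemma}\label{lem:torsion}
The set $Z$ of $p\in\CC^{2m+1}$ for which $H$ is virtually solvable equals $\Exp^{-1}(Z')$, where $Z'$ is defined over $\QQ$ and is a finite union of translates of subtori by torsion points.
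\end{lemma}

\begin{proof}
By (F2), $Z=\Exp^{-1}(Z')$ for a Zariski closed set $Z'$ defined over $\QQ$.
By Lemma \ref{lem:complex} and (F1), $p\in Z$ if and only if the local Galois group of \eqref{eq:sys} over $\CC((z))$ has virtually solvable normal closure in the Galois group over $\CC(z)$.
This condition is purely algebraic, so $Z$ is stable under all field automorphisms of $\CC$.
The conjugates of a point over $\Qb$ are dense, in the usual topology, in its Zariski closure over $\Qb$.
Since $Z$ is closed, it is therefore a countable union of irreducible varieties $Y$ defined over $\Qb$.

Let $Z_1'$ be an irreducible component of $Z'$.
By Baire's theorem, some $Y$ contains a non-empty open subset of $Z$ lying over smooth points of $Z'$ that belong to $Z'_1$.
Then $\Exp(Y)$ is contained in $Z_1'$ and Zariski dense in it. By (F3), $Z_1'$ is a coset of a subtorus.
Suppose that a monomial with exponent vector $\bm k$ is constant on $Z_1'$. Its value is algebraic.
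The function $\bm k\cdot p$ is constant on $Y$, and its value is algebraic too.
By (F3) the latter value is rational. So $Z_1'$ contains a torsion point.
\end{proof}

From now on $p$ is real and all pairs are proper.
As in Beukers and Heckman \cite{BH}, we study an invariant Hermitian form.

\begin{lemma}\label{lem:form}
The group $\Gamma$ preserves a Hermitian form $\Phi$ with radical $\Ker(A-\xi B)$.
If the interior of $\Theta(p)$ contains no integer, $\Phi$ is semidefinite on $V$.
Otherwise $\Phi$ takes both signs on $W$.
\end{lemma}

\begin{proof}
Take all parameters in $[0,1)$. Put
\begin{gather*}
\Omega_j=-i\diag\Big(\frac1{1-\alpha_j},\frac1{1-\beta_j}\Big),\\
S_j=\Omega_jB_j=\frac12\begin{pmatrix}\cot\pi a_j+i&2i\\0&\cot\pi b_j+i\end{pmatrix}.
\end{gather*}
Then $S_j^*=\Omega_jA_j$.
With $\Omega=e^{-\pi i\gamma}\bigotimes\Omega_j$ and $S=e^{\pi i\gamma}\bigotimes S_j$, define
\[
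\Phi=i(S^*-S)=i\Omega(A-\xi B),\qquad\text{so that}\quad \bm v^*\Phi\bm v=2\im\bm v^*S\bm v.
\]
We have $T_s=1+L\Phi$ with $L=iP_s\Omega^{-1}$, and $P_s\Phi P_s=i(\Omega-\Omega^*)P_s$.
Hence $L+L^*+L^*\Phi L=0$, which gives $T_s^*\Phi T_s=\Phi$.

Consider one factor, and put $\varphi_j(\bm v)=\bm v^*S_j\bm v$ for $\bm v=(v_0,v_1)^\top$.
Then $\im\varphi_j(\bm v)=|v_0+v_1|^2/2$, so arguments of $\varphi_j$ can be taken in $[0,\pi]$.

Suppose that $a_j+b_j\ne1$.
The vectors $\bm c_j=(1,-1)^\top$ and $\bm d_j=(1-\alpha_j,\ \alpha_j(1-\beta_j))^\top$ satisfy $S_j\bm c_j=S_j^*\bm c_j$ and $S_j\bm d_j=\alpha_j\beta_jS_j^*\bm d_j$.
It follows that $\bm c_j^*S_j\bm d_j=\bm d_j^*S_j\bm c_j=0$, and that $\varphi_j(\bm d_j)$ has argument $\pi\{a_j+b_j\}$.
Also $\varphi_j(\bm c_j)=(\cot\pi a_j+\cot\pi b_j)/2$ has the sign of $1-a_j-b_j$.
So the form $S_j$ is diagonal in this basis, and the arguments of its diagonal entries are the endpoints of $\pi\Theta(a_j,b_j)$.

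If $a_j+b_j=1$, then $\varphi_j(1,-1+i\varepsilon)=-\varepsilon+O(\varepsilon^2)$ for real $\varepsilon$, so the arguments approach both $0$ and $\pi$.
In either case $\varphi_j(1,y)$ vanishes at most at $y=-1$.
Its arguments therefore form an interval whose closure is $\pi\Theta(a_j,b_j)$.

Suppose that $\Theta(p)$ has no interior integer.
If some $a_j+b_j=1$, then $m=1$, and semidefiniteness is immediate.
Otherwise $S$ is diagonal in the tensor basis formed from the $\bm c_j,\bm d_j$, with arguments in $\pi\Theta(p)$. Again $\Phi$ is semidefinite.

For the last claim, choose a number $z_{\mathcal C}$ for each class, and write $z_j=z_{\mathcal C}$ for $j\in\mathcal C$.
By Lemma \ref{lem:graded}, $W$ contains
\[
\bm v=\prod_{\mathcal C}\exp(z_{\mathcal C}E_{\mathcal C})\,\bm e_\emptyset=\bigotimes_j\big(1,(1-\beta_j)z_j\big)^\top.
\]
Direct calculation gives
\[
\varphi_j\big(1,(1-\beta_j)z\big)=\varphi_j(1,0)\big(1+\rho_j(z+|z|^2)\big).
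\]
So within a class the arguments of these functions of $z$ differ by constants.
Given $0<t<1$, we can thus choose the $z_{\mathcal C}$ so that, for every $j$, the argument divides $\pi\Theta(a_j,b_j)$ in the ratio $t:(1-t)$.
Hence every interior point of $\pi\Theta(p)$ is an argument of some $\bm v^*S\bm v\neq0$ with $\bm v\in W$.
\end{proof}

\begin{proposition}\label{prop:solv}
The following are equivalent: {\rm(i)} $p$ is admissible; {\rm(ii)} $\Gamma$ is virtually solvable; {\rm(iii)} $H$ is virtually solvable.
If $p$ is admissible and rational, then $\Gamma$ acts on $V/\Ker(A-\xi B)$ through a finite group.
Every admissible $p$ is a limit of admissible rational points lying in the closure of its orbit $\{\sigma p\}$.
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). First let $p$ be rational with denominator $N$.
The quotient $V/\Ker(A-\xi B)$ is defined over $\QQ(e^{2\pi i/N})$ and has a $\Gamma$-stable lattice over $\ZZ[e^{2\pi i/N}]$.
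Its Galois conjugates belong to the points $kp$ with $\gcd(k,N)=1$.
Each of them has an invariant definite form, by Lemma \ref{lem:form}.
So the image of $\Gamma$ is discrete and bounded in the sum of the conjugates, and hence finite.
Since $\Gamma$ fixes $\Ker(A-\xi B)$ pointwise, (ii) follows.

In general, a change of coordinates in $GL_{2m+1}(\ZZ)$ gives $p=(p',p'')$, where $p'$ is rational and the coordinates of $p''$ are linearly independent in the $\QQ$-vector space $\RR/\QQ$.
The closure $O$ of the orbit of $p$ consists of the points $(kp',u)$, with $k$ prime to the denominator of $p'$ and $u$ arbitrary.
The set $O$ is stable under every $\sigma$.
Among points with proper pairs, having no integer in the interior of $\Theta$ is a closed condition.
Thus all rational points of $O$ near $p$ are admissible, which proves the last assertion.
By (F2), condition (ii) passes to the limit.

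(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i). On finitely many torsion points, any $\sigma$ acts as a Galois conjugation.
So by Lemma \ref{lem:torsion} the real points of $Z$ are stable under $\sigma$, and the rational points are dense among them.
It therefore suffices to derive a contradiction when $p\in Z$ is rational and $\Theta(p)$ has an interior integer.

In that case $\Phi$ is indefinite on $W$.
By \eqref{eq:H}, every submodule $W_1\subsetneq W$ is orthogonal to $\bm e_\emptyset$, and hence to $W$.
So $\overline W=W/(W\cap W^\perp)$ is irreducible and carries a non-degenerate indefinite form.
On $\overline W$ the operator $T_0$ is non-trivial, of the form $\bm v\mapsto\bm v+\mathrm{const}\cdot(\bm e_\emptyset^*\Phi\bm v)\bm e_\emptyset$.

The normal subgroup $H$ acts semisimply on $\overline W$.
By (iii), the identity component of the Zariski closure of its image is a torus $\mathbb T$.
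A subgroup $\Gamma_0$ of finite index in $\Gamma$ preserves each joint eigenspace of $\mathbb T$.
Let $\chi$ be the determinant of $\Gamma_0$ on one such eigenspace. Its values are algebraic numbers.

The subgroup $\Gamma_0$ defines a finite cover of the projective line, unramified outside $\Sigma\cup\{\infty\}$ and hence defined over $\Qb$.
By Lemma \ref{lem:complex}, $\chi$ is the monodromy of a composition factor of an exterior power of \eqref{eq:sys}, pulled back to this cover.
An irreducible differential module stays irreducible when the constants are extended from $\Qb$ to $\CC$.
So this factor is a regular singular connection of rank one defined over $\Qb$.
Its residues are rational by (F3). A tensor power of it therefore extends without poles to the projective curve.
By (F4), $\chi$ has finite order.

Since $\mathbb T$ is connected, all its characters on $\overline W$ are trivial. Thus $H$ acts on $\overline W$ through a finite group.
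Then $T_0$ is not unipotent, so $\bm e_\emptyset^*\Phi\bm e_\emptyset\ne0$.
Also $T_0$ has finitely many conjugates there, so the orbit of $\bm e_\emptyset$ lies on finitely many lines.
As $\Phi$ is invariant, this orbit is bounded.
It spans $\overline W$, so $\Gamma$ is bounded on $\overline W$ and preserves a definite form.
By Schur's lemma that form is proportional to $\Phi$, a contradiction.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
We return to $n$ factors and $\gamma=0$.
Let $R$ be the set of indices with exactly one integer parameter.
Write $V=V'\otimes V''\otimes V'''$, where the three spaces belong to the proper indices, to $R$, and to the remaining indices.
For the remaining indices $A_j=B_j=1$.
It suffices to consider $J\subset R$.

For $j\in R$ exactly one of $E_j,F_j$ is non-zero.
It maps one standard basis vector $\bm u_j$ to a non-zero multiple of the other, $\bm u_j'$, and it kills $\bm u'_j$.
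We have $\Lambda_j\bm u_j=\bm u_j$ and $\Lambda_j\bm u'_j=\alpha_j\beta_j\bm u'_j$.
Define the \emph{depth} of $\bm e_I$ as the number of its factors of the form $\bm u_j'$.
The operators $T_s$ do not decrease depth.
The associated graded module $\gr V$ is a direct sum of copies of $V'$.
On each copy $\Gamma$ acts by \eqref{eq:T} with one of the parameters $p_J$, up to a shift of levels.

If all $p_J$ are admissible, then $\Gamma$ is virtually solvable by Proposition \ref{prop:solv} and (F2).
So $f$ has a closed form by Lemma \ref{lem:mon} and (F1).

Conversely, suppose that $f$ has a closed form.
By \eqref{eq:f}, every function $\bm GP_s\bm c$ is Liouvillian.
Let $M$ be the submodule generated by the vectors $P_s\bm c$, and let $K=\bigoplus_s(P_sV\cap\Ker\bm G)$.
Here $\Ker\bm G$ consists of the constant vectors $\bm v$ for which $\bm G\bm v$ is the zero function.
We have $(T_s-1)\Ker\bm G\subset K$.
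So $M$ and $K$ are graded submodules, and $\Gamma$ acts on $M/(M\cap K)$ through a virtually solvable group.
No $\bm e_I$ lies in $K$.

For $j\in R$ in the class $\mathcal C$, let $N_j=E_{\mathcal C}$ if $E_j\ne0$, and $N_j=F_{\mathcal C}$ otherwise.
These operators act only on $V''$, commute, and raise depth by one.
They preserve $M$ and $K$ by Lemma \ref{lem:graded}.
Put $N_J=\prod_{j\in J}N_j$ and $\bm u=\bigotimes_{j\in R}\bm u_j$.
Then $N_R\bm u$ is a non-zero multiple of $\bigotimes_{j\in R}\bm u_j'$.

Take the component of least depth of $N_J\bm c\in M$, and then its component of least level. This shows that
\[
\bm v_J=\bm e_\emptyset\otimes N_J\bm u\otimes\bm e_\emptyset\in\gr M.
\]
Suppose that $K$ contained the sum of $\bm v_J$ and deeper terms.
Applying $N_{R\setminus J}$ would kill the deeper terms and give some $\bm e_I\in K$.
Hence $\bm v_J\notin\gr K$.

The vector $N_J\bm u$ lies in a single level, and $\prod_{j\in R}\Lambda_j$ multiplies it by $\prod_{j\in J}\alpha_j\beta_j$.
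So $\bm v_J$ generates in $\gr V$ a copy of the module $W$ for the parameter $p_J$.
Its image in $\gr M/\gr(M\cap K)$ is a non-zero quotient of $W$, on which the action is virtually solvable.
By \eqref{eq:H}, the group $H$ for $p_J$ is virtually solvable.
Thus $p_J$ is admissible by Proposition \ref{prop:solv}.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $a\in N^{-1}\ZZ\setminus\ZZ$.
The mean of $\|ka\|$ over $k\in(\ZZ/N\ZZ)^\times$ is at least $1/6$, with equality only if $a\equiv\pm1/6$.
\end{lemma}

\begin{proof}
The product $\prod_k2\sin(\pi\|ka\|)$ is the absolute norm of the non-zero algebraic integer $1-e^{2\pi ia}$, so it is at least one.
The function $\log(2\sin\pi t)$ is increasing and strictly concave on $(0,1/2]$, and it vanishes at $1/6$.
Now apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
If $m=0$, then $\Theta(p)$ is a point, and every $p$ is admissible.
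In general the length of $\Theta(a,b)$ is
\[
\min(\{a\}+\{b\},\ \{-a\}+\{-b\})\ge\|a\|+\|b\|.
\]
If $p$ is admissible and rational, then every $\Theta(\sigma p)$ has length at most one.
Averaging and using Lemma \ref{lem:mean}, we get $m/3\le1$.

If $m=3$, equality holds throughout, and so $a_j\equiv b_j\equiv\pm1/6$ for each $j$.
Each $\Theta(a_j,b_j)$ is then $[0,1/3]$ or $[2/3,1]$.
If the second interval occurs $l$ times, we must have $\gamma+2l/3\equiv0$.
This condition is also sufficient, since $\sigma p=\pm p$.
There are only finitely many such points.
So by the last assertion of Proposition \ref{prop:solv}, no irrational point with $m\ge3$ is admissible.

Now apply Theorem \ref{thm:crit} with $m=3$.
The choice $J=\emptyset$ forces $l=0$ or $l=3$.
The other choices of $J$ then require exactly that $a_j+b_j\equiv0$ for $j>3$.
Since one of $a_j,b_j$ is an integer, both are.
\end{proof}

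\section{Applications to statistics}\label{sec:appl}

\subsection{Sum of identically distributed beta variables}

Let $w_j=1$, $a_j=a$ and $b_j=b$, so that $f=f_n(a,b;x)$.
Its pieces are defined on $(k,k+1)$, $k=0,\dots,n-1$.
We first decide when the equation of order $n$ in \cite{MOT} is minimal.

\begin{theorem}\label{thm:order}
Let $n\ge2$ and $a,b\notin\ZZ$.
All pieces of $f_n(a,b;x)$ have the same minimal operator over $\CC(x)$.
If $a+b$ is a rational number less than one, with reduced denominator $q$, then this operator has order $n-\lfloor n/q\rfloor$.
Otherwise it has order $n$.
\end{theorem}

\begin{proof}
Let $U\subset V$ be the submodule of symmetric tensors, with basis $\bm s_k=\sum_{|I|=k}\bm e_I$. Put $U_0=U\cap\Ker(A-B)$.
If $\bm v\in U\setminus U_0$, then some $(1-T_k)\bm v$ is a non-zero multiple of $\bm s_k$.
By Lemma \ref{lem:graded}, $\bm s_k$ generates $U$. Thus
\begin{equation}\label{eq:U}
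\text{every submodule of $U$ other than $U$ lies in $U_0$.}
\end{equation}

The piece on $(k,k+1)$ is $\kappa\bm G\bm v_k$, where $\bm v_k=\sum_{r\le k}(-1)^r\bm s_r$.
For $|I|=l>k$, the coefficient of $\bm e_I$ in $(A-B)\bm v_k$ is $(1-\beta)^l\mu_l$, where
\[
\mu_l=\sum_{r\le k}\binom lr\zeta^r,\qquad \zeta=\frac1{\beta-1}.
\]
Since $\mu_{l+1}=(1+\zeta)\mu_l-\binom lk\zeta^{k+1}$, the numbers $\mu_{k+1}$ and $\mu_{k+2}$ are not both zero.
So $\bm v_k\notin U_0$ for $k\le n-2$.
Also $\bm v_{n-1}=\bm c\pm\bm s_n\notin U_0$, because $\bm c\in U_0$ and $\bm s_n\notin U_0$.
Hence the branches of each piece span $\bm GU$.
By (F1) the pieces have a common minimal operator, of order $n+1-\dim(U\cap\Ker\bm G)$.

For $\bm v\in U$ put $g_{\bm v}(x)=\bm G(x+i0)P_{<x}\bm v$.
Then $\bm G\bm v=0$ if and only if $g_{\bm v}$ has compact support.
The Laplace transforms of $r_0^+$ and $r_1^+$ are independent solutions of Kummer's equation
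\begin{equation}\label{eq:kummer}
ty''+(a+b+t)y'+ay=0.
\end{equation}
Sending $\bm v$ to the Laplace transform of $g_{\bm v}$ therefore identifies $U$ with the space of forms of degree $n$ in the solutions of \eqref{eq:kummer}.
If $g_{\bm v}$ has compact support, its transform is entire.
Conversely, a transform holomorphic at $t=0$ is entire and of exponential type by \eqref{eq:kummer}, and it is bounded on $\operatorname{Re}t=1$.
Then $g_{\bm v}$ has compact support by the Paley--Wiener--Schwartz theorem.

It remains to count the forms holomorphic at $0$.
Let $y_0={}_1F_1(a;a+b;-t)$.
If $a+b\notin\ZZ$, a second solution is $y_1=t^{1-a-b}(1+O(t))$.
The holomorphic forms are then spanned by those $y_0^{n-k}y_1^k$ for which $k(1-a-b)$ is a non-negative integer.
Their number is $1+\lfloor n/q\rfloor$ in the first case of the theorem, and one otherwise.
If $a+b\in\ZZ$, the second solution contains $y_0\log t$ with coefficient proportional to $1/\Gamma(1-b)\neq0$ (formula 13.2.9 of \cite{NIST}).
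Then only the multiples of $y_0^n$ are holomorphic.
\end{proof}

\begin{theorem}\label{thm:iid}
Let $n\ge2$. The density $f_n(a,b;x)$ has a closed form exactly in the following cases:
\begin{enumerate}
\item[\rm(1)] $a$ or $b$ is an integer;
\item[\rm(2)] $n=2$ and $a+b\equiv1/2$;
\item[\rm(3)] $n\le3$ and $a\equiv b\equiv\pm1/6$.
\end{enumerate}
In all other cases none of its pieces is Liouvillian.

For $n\ge3$, all pieces are algebraic if and only if $a,b\in\ZZ$ or $(n,a,b)=(3,1/6,1/6)$.
For $n=2$, both pieces are algebraic if and only if $a,b\in\ZZ$, or $a\equiv b\equiv\pm1/6$, or $a+b=1/2$ with $a\in\QQ$.
\end{theorem}

\begin{proof}
For the first assertion, Theorem \ref{thm:four} leaves only the case $n=2$ with $(a,b)$ proper.
Here admissibility means that $\{\sigma a\}+\{\sigma b\}$ is always at most $1/2$ or at least $3/2$.
This holds in cases (2) and (3).
Conversely, suppose that it holds and that $d=1/2-a-b\notin\ZZ$. Then
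\[
\|\sigma a\|+\|\sigma b\|+\|\sigma d\|=1/2\qquad\text{for all }\sigma.
\]
For rational $a,b$, Lemma \ref{lem:mean} gives $\|a\|=\|b\|=1/6$, and $a\equiv b$ because $\{a\}+\{b\}\ne1$.
Irrational points are excluded by the last assertion of Proposition \ref{prop:solv}.
The statement on individual pieces follows from Theorem \ref{thm:order} and (F1).

We turn to algebraicity. If $a,b\in\ZZ$, the pieces are polynomials.
Suppose that exactly one parameter is an integer, say $b$. Then
\begin{align*}
T_{n-1}\bm s_0&=\bm s_0,& T_{n-1}\bm s_{n-1}&=\alpha\bm s_{n-1},\\
T_0\bm s_0&=\alpha^n\bm s_0,& T_0\bm s_{n-1}&=\bm s_{n-1}+n\alpha(\alpha-1)^{n-1}\bm s_0.
\end{align*}
Since $G_I$ depends only on $|I|$, the functions $\bm G\bm s_0$ and $\bm G\bm s_{n-1}$ are non-zero. They are independent by the first line.
On their span the commutator of $T_0$ and $T_{n-1}$ is unipotent and non-trivial.
So they are not both algebraic, and by \eqref{eq:f} some piece is not algebraic.

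Finally let $(a,b)$ be proper, in case (2) or (3).
Algebraicity requires $a,b\in\QQ$, because the exponents of $f_n$ at $0$ and $n$ are $na-1$ and $nb-1$. Assume this.
By \eqref{eq:U}, $U\cap\Ker\bm G\subset U_0$.
If equality holds, the monodromy on $\bm GU$ is finite by Proposition \ref{prop:solv}.
If not, the submodule $\bm GU_0$ has no complement, by \eqref{eq:U}, and the monodromy is infinite.
Now $\dim U_0$ is the number of $k\in\{0,\dots,n\}$ with $k(a+b)\in\ZZ$.
It equals one in case (3) with $n=2$, and then equality holds.
In the other cases it equals two, and by Theorem \ref{thm:order} equality holds exactly when $a+b<1$.
\end{proof}

\subsection{The exceptional density}

\begin{proposition}
Put $u=x^2-3x+1$ and $C=\sqrt{6/\pi}\;\Gamma(1/3)^3/\Gamma(1/6)^3$. Then
\[
f_3(\tfrac16,\tfrac16;x)=
\begin{cases}
C\,\dfrac{\cos(\psi/6)}{\sin\psi},\quad \psi=\arccos u,& x\in(0,1)\cup(2,3),\\[3mm]
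C\,\dfrac{2e^{\eta/6}+e^{-\eta/6}}{2\sinh\eta},\quad \eta=\operatorname{arccosh}(-u),& x\in(1,2).
\end{cases}
\]
\end{proposition}

\begin{proof}
Let $\omega=x(x-1)(x-2)(x-3)=u^2-1$.
For $a=b=1/6$, the third-order operator in Section 3.1 of \cite{MOT} is
\[
\omega\partial_x^3+\tfrac52\omega'\partial_x^2+\big(\tfrac{215}9x(x-3)+\tfrac{175}4\big)\partial_x+\tfrac{35}6(2x-3).
\]
Its exponents are $-1/2,0,1$ at each zero of $\omega$, and $5/3,7/3,3$ at infinity in the variable $1/x$.
By Theorem \ref{thm:order}, the minimal operator is a right factor of order two.
It has the exponent $-1/2$ at each zero of $\omega$, since it annihilates all $G_I$.
The monodromy $T_3T_2T_1T_0=A^{-1}B$ has no eigenvalue $1$ on $U/U_0$, so its exponents at infinity are $5/3$ and $7/3$.

The sum of its two exponents is at least $-1/2$ at a zero of $\omega$, and at least $1$ at any other finite point.
The excesses are integers, and by Fuchs's relation they add up to one.
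By the symmetry $x\mapsto3-x$, the excess occurs at $x=3/2$, where the exponents must be $0$ and $2$.
Hence all solutions are even about $3/2$.
As functions of $u$ they satisfy Riemann's equation with exponents $0,-1/2$ at $u=\pm1$ and $5/6,7/6$ at infinity.
Its solutions are spanned by $e^{\pm i\psi/6}/\sin\psi$.

Near $0$, the density is $x^{-1/2}$ times a holomorphic function whose value at $0$ is $B(1/6,1/6)^{-3}\,\Gamma(1/6)^3/\Gamma(1/2)=C/\sqrt6$.
This gives the formula on $(0,1)$, and by symmetry on $(2,3)$.
Continuation to $(1,2)$ through the upper half-plane gives $\psi=\pi+i\eta$, and hence the function
\[
C\,\frac{i\sqrt3\cosh(\eta/6)+\sinh(\eta/6)}{2\sinh\eta}.
\]
By \eqref{eq:f}, the density on $(1,2)$ is obtained by adding $-3\kappa G_{\{1\}}$.
This term is $(x-1)^{-1/2}$ times a holomorphic function, so it is a multiple of $\cosh(\eta/6)/\sinh\eta$.
Since $r_0^+=e^{\pi i(b-1)}|h|$ on $(0,1)$, the coefficient has argument $-\pi b=-\pi/6$.
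The density is real, so the coefficient is $\sqrt3\,e^{-\pi i/6}C$. This gives the second formula.
\end{proof}

\section{Some discussions}\label{sec:disc}

By Theorem \ref{thm:iid}, the density of a sum of four or more independent $\mathrm{Beta}(a,b)$ variables with $a,b\notin\ZZ$ cannot be written by quadratures on any subinterval of $(0,n)$.
The differential equation of \cite{MOT} remains available for exact work.
For such $a,b$ it has the least possible order whenever $a+b\ge1$, by Theorem \ref{thm:order}.

Several questions are left open.
For one or two proper summands, Theorem \ref{thm:crit} is a criterion, and we have turned it into a list only in the identically distributed case.
For unequal summands we have not decided when the closed form is algebraic, or which individual pieces can be Liouvillian when $f$ has no closed form.
Such pieces do occur: adding a uniform variable with a large weight makes the middle piece constant.
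One may also ask which densities become expressible when Gauss hypergeometric functions are allowed in addition to quadratures.

\end{document}
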